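# Order statistics of random projections give optimal adaptive hyperplane embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive hyperplane embedding stores $M$ thresholded linear measurements of a signal and lets a reference signal choose the $m$ that are read. We prove that, for weakly correlated high-dimensional signals and $M/m\to\infty$, the embedding built from the largest order statistics of Gaussian projections is optimal among all matrices, thresholds, selection rules and decoders. The largest database in which a neighbor with correlation $\rho$ can be found reliably has $\ln N\sim\frac{2}{\pi}\rho^2m\ln(M/m)$. The minimax squared error for inner products is asymptotic to $\pi/(4m\ln(M/m))$. Both converses follow from a variance inequality for Gaussian measures on polyhedra, which extends the classical $2/\pi$ loss of hard limiting to arbitrarily correlated measurements.

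## I. Introduction

Search and classification often need only inner products between signals, and binary embeddings estimate them from short codes. The standard construction keeps the signs of random projections [1], [2]. Most variants change the matrix or add thresholds, so each bit still records on which side of a hyperplane the signal lies.

Accuracy improves when the bits are chosen for the signal at hand. Jégou et al. [3] selected hash functions according to the query. Valsesia and Magli [4] drew a pool of $M$ Gaussian projections and kept the $m$ on which a reference signal is largest in magnitude. They computed the expected Hamming distance and observed gains in low-contrast nearest neighbor search and in linear classification. Extreme projections were later used for distributed correlation estimation [5] and inner product search [6].

These works leave open whether another pool, selection rule or decoder can do better. The closest answer is due to Balasubramanian, Bhandari and Kasiviswanathan [7]. Write $L=\ln(M/m)$, and let $L$ be large and the dimension much larger than $mL$. They attain mean squared error asymptotic to $\pi/(4mL)$ with thresholded Gaussian projections. Building on [8], they prove the asymptotic lower bound $1/(2mL)$ for every encoder.

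That lower bound counts the possible sets of locations. Counting alone cannot close the gap, because $m$ unquantized projections attain $1/(2mL)$. The missing factor equals the loss caused by hard limiting independent Gaussian samples [9]. However, correlated samples can escape this loss [10], and a pool and its selection rule can be designed to produce strong correlations.

In this paper we close the gap for hyperplane embeddings. The matrix may be Gaussian, structured or optimized, the locations may be selected jointly, and the decoder is arbitrary. The locations may also depend on bits already read, provided that either this feedback is limited or the matrix is incoherent. We obtain the exact leading terms of the minimax error and of the logarithm of the searchable database size. The embedding of [4] attains both at low contrast. Encoders whose bits are not hyperplane tests are outside our results.

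## II. Proposed analysis

### A. Preliminaries

**Definition 1.** An $(M,m)$ *hyperplane embedding* has rows $a_1,\dots,a_M\in\mathbb R^n$ and thresholds $\tau_1,\dots,\tau_M$. It stores a signal $v$ as the bits $\operatorname{sign}(a_j^Tv-\tau_j)$. For each reference $u$, a decision tree reads $m$ distinct stored bits. The rows, thresholds and trees may depend on a random seed independent of the signals. A *decoder* is any measurable function of the seed, the reference and the bits read.

We use two parameters. The first, $H$, is the logarithm of the largest number of different sets of locations that a single tree can read. The second, $\sigma$, is the smallest distance from a normalized row to the span of $m-1$ other rows, with $\sigma=0$ if a row vanishes. A sequence of embeddings is *admissible* if at least one of the following holds:

- **(F)** $H=o(m)$.
- **(I)** $\sigma\to1$ in probability.

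Condition (F) puts no restriction on the matrix. Every rule that chooses the locations from the reference and the seed has $H=0$. A preliminary stage of $k$ reads, followed by one batch, has $H\le k\ln2$.

Condition (I) puts no restriction on the trees. It holds when the normalized rows have a restricted isometry constant of order $m$ tending to zero. Gaussian and Rademacher matrices with $mL=o(n)$ are examples [11].

All logarithms are natural, and all limits are taken along sequences with $L=\ln(M/m)\to\infty$. We write $\Pi_A$ for the orthogonal projection onto the span of $\{a_j:j\in A\}$. The variable $Z$ is standard Gaussian, with density $\varphi$ and upper tail $Q$.

For $t\ge0$ define
$$
\chi(t)=\mathbb E e^{-t|Z|}=2e^{t^2/2}Q(t),\qquad F(t)=\chi(t)^2+\chi'(t)^2 .
$$
Both $\chi$ and $|\chi'|$ decrease to zero, and $\chi(0)=1$. Hence $F$ decreases from $F(0)=1+2/\pi<2$ to zero.

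Differentiation gives $\chi''=\chi+t\chi'$, so $(\chi\chi'\varphi)'=F\varphi$. Therefore $\mathbb EF(|Z|)=-2\chi'(0)\varphi(0)=2/\pi$. More generally,
$$
\mathbb EF(|c+sZ|)\le\mathbb EF(s|Z|)\le\frac{2}{\pi s},\qquad c\in\mathbb R,\ 0<s\le1. \tag{1}
$$
The first inequality holds because a centered interval has the largest Gaussian measure among intervals of its length. The second holds because the density of $sZ$ is at most $\varphi/s$.

### B. Information carried by a polyhedron

The bits read from a signal confine it to a polyhedron. Our first theorem bounds the resulting reduction in the variance of an inner product. The bound is a weighted sum of the reductions that unquantized measurements would give, using only the hyperplanes near the signal.

**Theorem 2.** Let $d_j(y)=a_j^Ty-\tau_j$ with $\|a_j\|=1$, and let $K=\{y:d_j(y)>0,\ j=1,\dots,m\}$ be nonempty. Put $A_t(y)=\{j:d_j(y)\le t\}$. If $Y$ is Gaussian with identity covariance and arbitrary mean, then for every vector $x$,
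$$
\|x\|^2-\operatorname{Var}(x^TY\mid Y\in K)
\le\mathbb E\left[\int_0^\infty\|\Pi_{A_t(Y)}x\|^2\,|F'(t)|\,dt\ \Big|\ Y\in K\right]. \tag{2}
$$

*Proof.* Translate so that $Y$ has mean zero, and delete repeated constraints. Write $\mathbb E_K$ and $\operatorname{Var}_K$ for moments conditional on $K$.

We first derive a variational bound, using the standard identity for the Gaussian divergence [12]. Consider smooth vector fields that grow at most polynomially, together with their derivatives. Call such a field $\xi$ *tangent* if $a_j^T\xi=0$ on the hyperplane $\{d_j=0\}$ for every $j$. Let $D\xi$ be its Jacobian and put $\delta\xi=y^T\xi-\operatorname{div}\xi$. The divergence theorem gives $\mathbb E_K\delta\xi=0$ for every tangent field.

If $\xi$ is tangent, so is its product with a smooth scalar function of polynomial growth. So is $(D\xi)\xi$: the quantity $a_j^T(D\xi)\xi$ is the derivative of $a_j^T\xi$ in a direction parallel to a hyperplane on which that function vanishes. Direct differentiation gives
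$$
\begin{aligned}
\delta\big((x^Ty)\xi\big)&=(x^Ty)\,\delta\xi-x^T\xi,\\
\delta\big((\delta\xi)\xi+(D\xi)\xi\big)&=(\delta\xi)^2-\|\xi\|^2-\operatorname{tr}\big((D\xi)^2\big).
\end{aligned}
$$
Both right-hand sides therefore have zero mean on $K$. Expanding $\operatorname{Var}_K(x^TY-\delta\xi)\ge0$ and writing $\zeta=x-\xi$, we obtain
$$
\|x\|^2-\operatorname{Var}_K(x^TY)\le\mathbb E_K\Big[\|\zeta\|^2+\operatorname{tr}\big((D\zeta)^2\big)\Big]. \tag{3}
$$

We now choose $\zeta$ as a Lovász extension [13] of the set function $A\mapsto\Pi_Ax$. For $d\in\mathbb R^m$ let
$$
G(d)=\int_0^\infty\Pi_{\{j:\,d_j\le t\}}x\;|\chi'(t)|\,dt,
\qquad \zeta(y)=G\big(d_1(y),\dots,d_m(y)\big).
$$
Changing one coordinate of $d$ affects the integrand only between its old and new values. Hence $G$ is bounded and Lipschitz. Since $\int_0^\infty|\chi'|=1$, we have $a_j^TG(d)=a_j^Tx$ whenever $d_j\le0$.

To apply (3), replace $G(d)$ by $G_\varepsilon(d)=\mathbb EG(d-\varepsilon U)$, where $U$ has a smooth density supported in $[0,1]^m$. This keeps the last property, so the corresponding field $\xi$ is smooth and tangent. The values and first derivatives of $G_\varepsilon$ are uniformly bounded. They converge to those of $G$ wherever the coordinates of $d$ are positive and distinct, which is the case for almost every $y\in K$. By dominated convergence, (3) holds for $\zeta$.

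Fix such a point $y$ and relabel the constraints so that $0<d_1(y)<\dots<d_m(y)$. The vectors
$$
\Delta_j=\big(\Pi_{\{1,\dots,j\}}-\Pi_{\{1,\dots,j-1\}}\big)x
$$
are orthogonal. In a neighborhood of $y$,
$$
\zeta=\sum_j\chi(d_j)\Delta_j,\qquad D\zeta=\sum_j\chi'(d_j)\Delta_ja_j^T .
$$
Since $a_j^T\Delta_k=0$ for $j<k$, all terms with $j\ne k$ vanish in
$$
\operatorname{tr}\big((D\zeta)^2\big)=\sum_{j,k}\chi'(d_j)\chi'(d_k)(a_j^T\Delta_k)(a_k^T\Delta_j).
$$
Using $(a_j^T\Delta_j)^2\le\|\Delta_j\|^2$, we conclude that
$$
\|\zeta\|^2+\operatorname{tr}\big((D\zeta)^2\big)\le\sum_jF(d_j)\|\Delta_j\|^2
=\int_0^\infty\|\Pi_{A_t(y)}x\|^2\,|F'(t)|\,dt .
$$
Substitution in (3) proves (2). ∎

Theorem 2 has a direct reading in terms of hard limiting. Suppose that $m$ samples $\theta s_j+w_j$ are observed in Gaussian noise with any nonsingular covariance. Let $J_A$ be the Fisher information about $\theta$ in the unquantized samples indexed by $A$. Let $J_{\rm bits}$ be the information left after all samples are compared with fixed thresholds. Then
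$$
J_A\le\sum_{j\in A}c_j\ \text{ for all }A
\quad\Longrightarrow\quad
J_{\rm bits}\le\frac2\pi\sum_{j=1}^mc_j .
$$
Indeed, after whitening, the mean is $\theta x$ and $J_A=\|\Pi_Ax\|^2$. The average of the left side of (2) over the cells of the arrangement is $J_{\rm bits}$, and (1) bounds the right side. Equality holds for white noise, centered thresholds and $c_j=J_{\{j\}}$.

### C. Information carried by an adaptive embedding

To use (2) we must control every subset of the pool at once. For a random reference, this is possible whatever the rows are.

**Lemma 3.** Fix any $M$ rows and suppose $L\ge2$. Let $x$ be standard Gaussian in $\mathbb R^n$, or uniform on the sphere of radius $\sqrt n$. Put
$$
\Lambda=\frac{2L+\ln L}{1-1/L},\qquad\Gamma=m\sqrt L .
$$
With probability at least $1-4/\sqrt L$,
$$
\|\Pi_Ax\|^2\le\Lambda|A|+\Gamma\qquad\text{for all }A\subseteq\{1,\dots,M\}. \tag{4}
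$$

*Proof.* Let $s=(1-1/L)/2\ge1/4$. For Gaussian $x$,
$$
\mathbb Ee^{s\|\Pi_Ax\|^2}\le(1-2s)^{-|A|/2}=L^{|A|/2}.
$$
Jensen's inequality in the squared radius gives the same bound on the sphere. The variable $R=\max_A(\|\Pi_Ax\|^2-\Lambda|A|)$ is nonnegative and satisfies
$$
\mathbb Ee^{sR}\le\sum_Ae^{-L|A|}=(1+m/M)^M\le e^m .
$$
Thus $\mathbb ER\le4m$, and Markov's inequality completes the proof. ∎

Now fix the rows, the thresholds, one tree and a vector $x$ satisfying (4). Apply the embedding to $Y\sim\gamma_\theta=\mathcal N(\theta x,I)$. Up to a null set, each leaf of positive probability is a polyhedron $K$, defined by the set $S$ of locations read. Write $p_\theta(K)=\gamma_\theta(K)$ and
$$
\mathcal J_K(t)=-\frac{d^2}{dt^2}\ln p_t(K)=\|x\|^2-\operatorname{Var}_{\gamma_t}(x^TY\mid K),
$$
$$
\mathcal J(\theta,t)=\sum_Kp_\theta(K)\,\mathcal J_K(t).
$$
The Fisher information of the bits read is $\mathcal J(\theta,\theta)$. Since the score has mean zero, Taylor's formula gives the relative entropy
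$$
D(p_\theta\|p_t)=\int_t^\theta(s-t)\,\mathcal J(\theta,s)\,ds . \tag{5}
$$
The component of $Y$ orthogonal to the rows in $S$ is unconstrained on $K$. Hence $\mathcal J_K\le\|\Pi_Sx\|^2$, and
$$
D(p_\theta\|p_t)\le\tfrac12(\theta-t)^2(\Lambda m+\Gamma). \tag{6}
$$
This is the counting bound. The next theorem gains the factor $2/\pi$.

**Theorem 4.** Assume (4) and let $\kappa=D(p_\theta\|p_t)$. Then
$$
\mathcal J(\theta,t)\le2\Gamma+\Lambda m\,
\min\left\{\frac2\pi+3\Big(\frac{H+\kappa}{m}\Big)^{1/3},\ \ \frac{2}{\pi\sigma}+\Big(\frac{2\kappa}{m}\Big)^{1/2}\right\}. \tag{7}
$$

*Proof.* For a set of locations $B$, put
$$
d_{j|B}(y)=\frac{|a_j^Ty-\tau_j|}{\|(I-\Pi_B)a_j\|},
$$
with $F(d_{j|B})=0$ when the denominator vanishes.

Fix a leaf $K$ and a set $B\subseteq S$. Further conditioning on $\Pi_BY$ can only reduce the average variance. Each slice of $K$ obtained in this way is a polyhedron, and the distances to its bounding hyperplanes are the $d_{j|B}$. Apply Theorem 2 in the slice to $(I-\Pi_B)x$. With $A_s=\{j\in S:d_{j|B}(Y)\le s\}$, this gives
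$$
\mathcal J_K(t)\le\|\Pi_Bx\|^2+\mathbb E_{\gamma_t}\left[\int_0^\infty\big(\|\Pi_{A_s\cup B}x\|^2-\|\Pi_Bx\|^2\big)|F'(s)|\,ds\ \Big|\ K\right].
$$
Using $1\le F(0)\le2$ and (4), we obtain
$$
\mathcal J_K(t)\le2\Gamma+2\Lambda|B|+\Lambda\sum_{j\in S}\mathbb E_{\gamma_t}\big[F(d_{j|B}(Y))\mid K\big]. \tag{8}
$$

Averaging (8) over the leaves produces expectations under
$$
\nu=\sum_Kp_\theta(K)\,\gamma_t(\cdot\mid K),\qquad D(\nu\|\gamma_t)=\kappa .
$$
Because $0\le F\le2$, Pinsker's inequality shows that a change of measure with relative entropy $D$ changes an expectation of $F$ by at most $\sqrt{2D}$.

*Second bound.* Take $B=\emptyset$ and reveal the values $a_j^TY$ in the order in which their bits are read. Each location is determined by the earlier values. Under $\gamma_t$, conditionally on those values, $d_{j|\emptyset}$ has the law of $|c+sZ|$ for some $c$ and some $s\in[\sigma,1]$. By (1), the conditional mean of $F(d_{j|\emptyset})$ is at most $2/(\pi\sigma)$.

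By the chain rule, the $m$ conditional relative entropies of $\nu$ with respect to $\gamma_t$ sum to at most $\kappa$. Pinsker's and Jensen's inequalities give
$$
\mathbb E_\nu\sum_{j\in S}F(d_{j|\emptyset})\le\frac{2m}{\pi\sigma}+\sqrt{2m\kappa}.
$$
Together with (8), this proves the second bound.

*First bound.* We condition on a small random set of measurements, as in the pinning argument of [14]. Let $\nu_S$ be $\nu$ conditioned on the set of locations being $S$. This set is a function of $Y$ with entropy at most $H$, so
$$
\mathbb E_S\,D(\nu_S\|\gamma_t)\le H+\kappa .
$$
Fix an integer $1\le k\le m$. Given $S$, order it uniformly at random as $j_1,\dots,j_m$. Choose $r$ uniformly from $\{0,\dots,k-1\}$ and let $B=\{j_1,\dots,j_r\}$. These choices are independent of $Y$ given $S$. By symmetry,
$$
\mathbb E\sum_{j\in S}F(d_{j|B})\le m\,\mathbb EF(d_{j_{r+1}|B}).
$$

For a fixed ordering, reveal $a_{j_1}^TY,a_{j_2}^TY,\dots$ in turn. Under $\gamma_t$, the conditional mean of $F(d_{j_{r+1}|B})$ is at most $2/\pi$, by (1) with $s=1$. The first $k$ conditional relative entropies sum to at most $D(\nu_S\|\gamma_t)$. Applying Pinsker's and Jensen's inequalities, and using $\mathbb E|B|=(k-1)/2$, we get
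$$
\mathcal J(\theta,t)\le2\Gamma+\Lambda(k-1)+\Lambda m\left(\frac2\pi+\sqrt{\frac{2(H+\kappa)}{k}}\right).
$$
Put $\eta=((H+\kappa)/m)^{1/3}$. If $\eta\le1$, the choice $k=\max\{1,\lceil\eta m\rceil\}$ proves the first bound. If $\eta>1$, it follows from $\mathcal J_K\le\Lambda m+\Gamma$. ∎

Notice that $\Lambda\sim2L$ and $\Gamma=o(mL)$. For an admissible sequence and $\kappa=o(m)$, the right side of (7) is therefore $(1+o(1))\frac4\pi mL$, outside a set of seeds of vanishing probability.

## III. Applications

We compare Theorem 4 with the *order statistics embedding* of [4]. It has independent standard Gaussian rows and zero thresholds. It computes $y_j=a_j^Tu/\|u\|$ and reads the set $S$ of the $m$ locations with largest $|y_j|$. Its score is the normalized Hamming distance $d_H$ between the bits of $u$ and $v$ on $S$. It has $H=0$, so it is admissible.

Let $\beta$ be the cotangent of the angle between $u$ and $v$. As computed in [4], given the signals and the $y_j$, the mismatches are independent with probabilities $Q(\beta|y_j|)$. Thus $d_H$ has conditional variance at most $1/(4m)$ and conditional mean
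$$
\mu(\beta)=\frac1m\sum_{j\in S}Q(\beta|y_j|),\qquad\mu(0)=\frac12 .
$$

**Lemma 5.** Fix $\eta\in(0,1)$ and let $\beta_0\sqrt L\to0$. With probability $1-O(1/m)$,
$$
-\mu'(\beta)\ge(1-\eta)^2\sqrt{L/\pi}\qquad\text{for all }|\beta|\le\beta_0 .
$$
Moreover, $\mathbb E\sup_\beta|\mu'(\beta)|=O(\sqrt L)$.

*Proof.* Let $b=\sqrt{2L}$ and $b'=b\sqrt{1-\eta}$. The number of $|y_j|$ exceeding $b'$ is binomial, with mean at least $2m$ for large $L$. The number exceeding $b$ is binomial, with mean at most $m/\sqrt{\pi L}$. By Chebyshev's inequality, with probability $1-O(1/m)$ at least $(1-\eta)m$ selected magnitudes lie in $[b',b]$. In that case
$$
-\mu'(\beta)=\frac1m\sum_{j\in S}|y_j|\varphi(\beta y_j)\ge(1-\eta)b'\varphi(\beta_0b),
$$
which gives the first claim. The second follows from
$$
|\mu'(\beta)|\le b+\frac1m\sum_{j=1}^M(|y_j|-b)_+ ,
$$
whose last term has mean at most $2(M/m)\varphi(b)\le1$. ∎

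### A. Low-contrast approximate nearest neighbors

Let the query $u$ and the vectors $w_1,\dots,w_N$ be independent standard Gaussians in $\mathbb R^n$. The database contains the true neighbor $\rho u+w_T$ at a uniformly random index $T$, and $w_i$ at every other index. For zero thresholds, this is the signal model of [4] with correlation $\rho/\sqrt{1+\rho^2}\sim\rho$.

All database signals are stored with the same embedding, and the query is the reference. Its tree reads $m$ bits from each signal. A decoder that sees all these bits must find $T$.

**Theorem 6.** Let $\rho>0$ satisfy $\rho^2L\to0$, and suppose that
$$
C=\frac2\pi\rho^2m\ln\frac Mm\to\infty .
$$
Fix $\eta\in(0,1)$.

1. If $\ln N\ge(1+\eta)C$, then every admissible sequence of embeddings, with any decoder and in any dimension, succeeds with probability at most $1/(1+\eta)+o(1)$.
2. If $\ln N\le(1-\eta)C$ and $mL=o(n)$, then the order statistics embedding with minimum Hamming distance decoding succeeds with probability tending to one.

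*Proof.* For the first part take $x=u$. With probability $1-o(1)$, the seed and query satisfy (4) and, under (I), also $\sigma=1-o(1)$. Condition on such a seed and query.

By (6), $D(p_\rho\|p_t)=O(\rho^2mL)=o(m)$ uniformly for $0\le t\le\rho$. Theorem 4 and (5) then give
$$
D(p_\rho\|p_0)\le\frac{\rho^2}{2}\,(1+o(1))\frac4\pi mL=(1+o(1))C .
$$
Given $T$, the $N$ leaves reached are independent. One has law $p_\rho$ and the others have law $p_0$. Comparison with $p_0^{\otimes N}$ shows that their mutual information with $T$ is at most $D(p_\rho\|p_0)$. By Fano's inequality, the success probability is at most
$$
\frac{(1+o(1))C+\ln2}{\ln N}\le\frac1{1+\eta}+o(1).
$$

For the second part, notice that $m\to\infty$ and $C=o(\rho^2n)$. Gaussian tail bounds and a union bound show that, with probability tending to one, every $w_i$ has component at most $2\sqrt C$ in magnitude along $u$, and norm at least $\sqrt n/2$ orthogonally to $u$. All false neighbors then have $|\beta|\le4\sqrt{C/n}=o(\rho)$. For the true neighbor, $\beta/\rho\to1$ in probability.

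Put $g=\rho\sqrt{L/\pi}$, so that $2mg^2=C$. Lemma 5 holds for every fixed tolerance. Hence, with probability tending to one, the conditional mean distance is at most $1/2-(1-o(1))g$ for the true neighbor and at least $1/2-o(g)$ for all the others.

Consider the threshold $1/2-(1-\eta/4)g$. By Hoeffding's inequality, the true neighbor falls below it with probability tending to one. Each false neighbor does so with conditional probability at most
$$
\exp\big(-(1-\eta/4-o(1))^2C\big)\le e^{-(1-\eta/2)C}
$$
for all large terms of the sequence. The union bound over false neighbors is at most $e^{-\eta C/2}\to0$. ∎

The counting bound (6) would allow databases of size $\exp(\rho^2mL)$. Theorem 6 shows that the true limit is this number raised to the power $2/\pi+o(1)$.

### B. Inner products for linear classifiers

The second use of the embedding in [4] replaces the scores of a linear classifier by Hamming distances, with each weight vector as a reference. This amounts to estimating an inner product. For unit vectors and $0<\rho_0\le1$, define the risk
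$$
\mathcal R(\rho_0)=\sup_{\|u\|=\|v\|=1,\ |u^Tv|\le\rho_0}\mathbb E(\hat\rho-u^Tv)^2 ,
$$
where $\hat\rho$ is the output of the decoder and the expectation is over the seed.

The proof of the next theorem uses three known facts.

- **Random subspaces** [11]. Projection onto a uniformly random $d$-dimensional subspace, scaled by $\sqrt{n/d}$, preserves all norms on a fixed subspace of dimension at most $m$ within a factor $1\pm\eta$. For $0<\eta<1$, the failure probability is at most $2(12/\eta)^me^{-c\eta^2d}$, where $c>0$ is absolute.
- **Van Trees inequality** [15]. Give $\theta$ the density $\Theta^{-1}\cos^2(\pi\theta/2\Theta)$ on $[-\Theta,\Theta]$. In a smooth model with Fisher information at most $J$, every estimator has Bayes squared error at least $(J+\pi^2/\Theta^2)^{-1}$.
- **Coordinates of the sphere** [16]. For $m\le d-4$, the first $m$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$ are within total variation distance $2(m+3)/(d-m-3)$ of $\mathcal N(0,I_m)$.

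**Theorem 7.** Suppose that $mL=o(n)$ and $\rho_0^2mL\to\infty$. Every admissible sequence of embeddings, with any decoder, satisfies
$$
\mathcal R(\rho_0)\ge(1-o(1))\,\frac{\pi}{4m\ln(M/m)} . \tag{9}
$$
If also $\rho_0^2L\to0$, the order statistics embedding attains this bound asymptotically.

*Proof.* Put $J=\frac4\pi mL$. Fix a small $\varepsilon>0$, and let $d=\lceil J/\varepsilon\rceil$ and $\Theta=(\varepsilon J)^{-1/2}$. Eventually $d\le n$ and $\Theta\le\rho_0$. Moreover, $m/d\to0$.

*Reduction of the dimension.* Restrict both signals to a uniformly random $d$-dimensional subspace $E$, and replace the rows by their projections onto $E$. This preserves (F). For (I), apply the first fact with $\eta=\varepsilon^{1/3}$ to each of the $\binom Mm\le e^{m(L+1)}$ spans of $m$ rows. If $\varepsilon$ is small enough, the projected rows have $\sigma\ge1-O(\varepsilon^{1/3})$ with probability tending to one.

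*A Gaussian experiment.* Choose $u$ uniformly on the unit sphere of $E$ and put $x=\sqrt d\,u$. Draw $\theta$ from the van Trees prior, and let $Y\sim\mathcal N(\theta x,I_E)$. Run the embedding and decoder on $Y/\sqrt d$ with reference $u$. Let $\hat\theta$ be the output clipped to $[-\Theta,\Theta]$.

Apply Lemma 3 in $E$, and then Theorem 4 with $t=\theta$, so that $\kappa=0$. With probability $1-o(1)$ over the seed, $E$ and $u$, the Fisher information is at most $(1+O(\varepsilon^{1/3}))J$ for every $\theta$. The van Trees inequality, applied conditionally, gives
$$
J\,\mathbb E(\hat\theta-\theta)^2\ge1-O(\varepsilon^{1/3})-o(1). \tag{10}
$$

*Transfer to unit vectors.* The coordinate of $Y/\sqrt d$ along $u$ is $\theta+Z/\sqrt d$. Let $\rho$ be this number clipped to $[-\rho_0,\rho_0]$. Clipping occurs with probability $o(1)$, since $\rho_0^2J\to\infty$. Define
$$
v=\rho u+\sqrt{1-\rho^2}\,w ,
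$$
where $w$ is independent and uniform on the unit sphere of $E\cap u^\perp$. We claim that replacing $Y/\sqrt d$ by $v$ changes the joint law of $(\theta,\hat\theta)$ by $o(1)$ in total variation.

Condition on the seed, $E$, $u$, $\theta$ and $Z$, with no clipping. Orthogonalize the rows against $u$ and one another as they are read, adding an arbitrary new direction whenever a row is dependent. The bits are then a fixed function of $m$ successively chosen orthonormal coordinates in $E\cap u^\perp$. For a rotation-invariant vector these have the law of $m$ fixed coordinates, because the remaining component stays rotation invariant after each coordinate is revealed.

After multiplication by $\sqrt d$, we are thus comparing $m$ standard Gaussians with $m$ coordinates of a uniform point on a sphere of radius $\sqrt{d(1-\rho^2)}$ in $\mathbb R^{d-1}$. For bounded $Z$, this radius is $\sqrt{d-1}\,(1+O(1/d))$, with constants depending on $\varepsilon$. The third fact contributes $O(m/d)$ to the distance, and the change of scale contributes $O(\sqrt m/d)$. Both tend to zero, and dominated convergence in $Z$ proves the claim.

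The loss $J(\hat\theta-\theta)^2$ is at most $4/\varepsilon$, so (10) also holds for the signal $v$. On the other hand, $\mathbb E(\rho-\theta)^2\le1/d\le\varepsilon/J$. Clipping the output cannot increase its distance from $\theta$, so the triangle inequality gives
$$
\sqrt{J\,\mathbb E(\hat\theta-\theta)^2}\le\sqrt{J\,\mathcal R(\rho_0)}+\sqrt\varepsilon .
$$
Taking the limit along the sequence and then letting $\varepsilon\to0$ proves (9).

*Attainment.* Let $\beta_0=\rho_0/\sqrt{1-\rho_0^2}$. Choose $\hat\beta\in[-\beta_0,\beta_0]$ so that $\mu(\hat\beta)$ is closest to $d_H$, and output $\hat\rho=\hat\beta/\sqrt{1+\hat\beta^2}$. The last map is 1-Lipschitz, and $|\mu(\hat\beta)-\mu(\beta)|\le|d_H-\mu(\beta)|$. On the event of Lemma 5, the conditional mean squared error is therefore at most
$$
\frac1{4m}\cdot\frac{\pi}{(1-\eta)^4L}.
$$
The complementary event contributes $O(\rho_0^2/m)=o(1/(mL))$. Since $\eta$ is arbitrary, the proof is complete. ∎

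The lower bound (9) includes the full range $\rho_0=1$. On unit vectors, the protocol of [7] is a hyperplane embedding with a Gaussian matrix. Its error is at most $(1+o(1))\pi/(4mL)$ when $n\to\infty$ at fixed $M/n$ and $m/n$, followed by $L\to\infty$ with $mL/n\to0$. Theorem 7 holds along every sequence, so it also applies to this iterated limit. That protocol is therefore optimal among admissible embeddings. In particular, condition (I) shows that no other way of reading its stored bits can improve the constant, however many rounds are used.

## IV. Conclusions

We determined the first-order limits of adaptive hyperplane embeddings for low-contrast search and inner product estimation. At low contrast, Gaussian projections, selection by magnitude and the Hamming distance attain them. The proof orders the hyperplanes by their distance from the signal, which removes the cross terms that correlated measurements create in the variance bound.

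Two cases are not settled here. One is unrestricted feedback combined with a coherent matrix. The other is encoders whose bits are not hyperplane tests, such as universal embeddings [17] and vector quantizers. For completely general encoders, the minimax constant is still known only to lie between $1/2$ and $\pi/4$ [7].
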